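\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newenvironment{Proof}[1][Proof]{\par\noindent{\bf #1:}\ }{\hfill$\Box$\par\medskip}

\title{Boundary curvature separates shallow ReLU networks\\ from every Riesz basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare $L_2(\Omega)$ approximation by shallow ReLU networks of width $n$ with best $n$-term approximation from a basis tailored to the domain $\Omega\subset\R^d$. Networks approximate the variation space, and the weighted variation space of DeVore, Nowak, Parhi and Siegel, at the rate $n^{-(d+3)/(2d)}$. We show that on polytopes the best Riesz bases achieve the same rate. On the Euclidean ball their exact rate is $n^{-\beta_d}$, where
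$$\beta_d=\min\Big\{\frac{d+3}{2d},\ \frac{d+8}{4(d-1)},\ \frac4{d-2}\Big\},$$
up to a logarithm when $d=10$. So bases keep up with networks precisely when $d\le5$, and they suffer the curse of dimensionality, already on single neurons. The lower bound holds on every smooth domain and for the coefficients in every frame. It follows that on such domains the network approximation classes of order $\alpha>1/(d-2)$ cannot be characterized by any condition on the sizes of the coefficients in a Riesz basis. It also follows that every bounded linear extension operator destroys the dimension-independent rates of networks with polynomially bounded coefficients.
\end{abstract}
\textbf{Keywords---}Neural networks, $n$-term approximation, frames, variation spaces, curvature.

\section{Introduction}

A network with one hidden layer selects its building blocks from a very redundant dictionary. Searching this dictionary is expensive, and one would like to know what is gained by it. The usual answer goes back to Barron \cite{B}. There are model classes on which $n$ neurons give the error $O(n^{-1/2})$ in any dimension $d$, while linear spaces of dimension $n$ give no better than $n^{-C/d}$.

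This answer leaves out the main classical competitor, which is also nonlinear: expand $f$ in a well chosen basis and keep the $n$ largest terms. When $d=1$, shallow ReLU networks are free knot linear splines, and below the saturation order they have the same approximation classes as $n$-term wavelet approximation \cite{D}. Ridgelets \cite{C1,C2,Do2} were designed to play the role of wavelets when $d\ge2$, and a neuron multiplied by a smooth cutoff does have a sparse ridgelet expansion. One might therefore expect that shallow networks are always matched by thresholding in a suitable basis. Such a basis would also be the natural tool for characterizing the classes $\cA^\alpha$ of functions that networks approximate at the rate $n^{-\alpha}$, a problem raised in \cite{DHP,DNPS}.

DeVore, Nowak, Parhi and Siegel \cite{DNPS} argued that a solution of this problem has to take the domain into account. The variation space $\cV(\Omega)$ is obtained by restriction from larger domains. They enlarged it by giving small weights to the neurons that are active only near $\partial\Omega$, with different weights for the ball and the cube, and they showed that the rate $n^{-\alpha_d}$ survives, where
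\begin{equation}\label{alpha}
\alpha_d:=\frac12+\frac3{2d}.
\end{equation}

We show that the shape of the boundary decides whether networks can be replaced by a basis at all. On a polytope, the best Riesz bases approximate $\cV(\Omega)$ at the network rate $n^{-\alpha_d}$. On the ball, their exact rate on both the weighted and the unweighted space is $n^{-\beta_d}$, where
\begin{equation}\label{beta}
\beta_d:=\begin{cases}
\dfrac{d+3}{2d}=\alpha_d,& 2\le d\le5,\\[8pt]
\dfrac{d+8}{4(d-1)},& 6\le d\le 9,\\[8pt]
\dfrac4{d-2},& d\ge10.
\end{cases}
\end{equation}
For $d=10$ our upper and lower bounds differ by a factor $\log n$. The lower bound is valid on every domain with a smooth boundary. Since $\beta_d\to0$, Barron's separation of networks from linear methods extends on these domains to nonlinear approximation from any Riesz basis.

This has two consequences for the questions of \cite{DNPS}. First, on a smooth domain no condition on the sizes of Riesz basis coefficients, however it is weighted, describes $\cA^\alpha$ when $\alpha>1/(d-2)$. This includes $\alpha=\alpha_d$ for all $d\ge4$. Second, the theory on a smooth domain cannot be reduced to the theory on a surrounding cube by a linear extension operator.

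The exponent $4/(d-2)$ has a geometric meaning. The hyperplane of a neuron meets the sphere in a curved rim of dimension $d-2$. Within distance $1/\lambda$ of the rim, the kink of the neuron has $L_2$ size $\lambda^{-2}$, and it takes $\lambda^{(d-2)/2}$ flat boxes to make up this region. A network pays nothing for the rim. We prove that a basis has to pay for every box.

Sections \ref{S:relu} and \ref{S:bases} recall what is known and state the main theorem. In \S\ref{S:poly} we treat polytopes, where the construction is simplest. The lower bounds are proved in \S\ref{S:lower} and the matching upper bound for the ball in \S\ref{S:ball}. The two consequences are derived in \S\ref{S:classes}.

\section{Approximation by shallow ReLU networks}\label{S:relu}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is the closure of a bounded connected open set. A polytope is such a set which is a finite union of $d$-simplices. We write $B^d$ for the Euclidean unit ball, $Q:=[-1,1]^d$, and $U(Y)$ for the unit ball of a space $Y$. Functions are real valued, and $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. The positive constants $c,C$, and those implied by $\approx$, may depend on $\Omega$ and on other quantities that have been fixed, but never on $n$.

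For $z=(\xi,t)\in S^{d-1}\times\R$ let
$$\phi_z(x):=(\xi\cdot x-t)_+,\qquad H_z:=\{x\in\R^d:\ \xi\cdot x=t\}.$$
The dictionary $\cD=\cD(\Omega)$ consists of the atoms $\phi_z$ for which $H_z$ meets $\Omega$. If $[t_-,t_+]$ is the range of $\xi\cdot x$ on $\Omega$, then $\xi\cdot x-t_-$ and $t_+-\xi\cdot x$ are in $\cD$. Hence any affine function on $\Omega$ is a combination of two elements of $\cD$, with coefficients bounded by a multiple of its maximum norm.

Let $\Sigma_n$ be the set of linear combinations of $n$ atoms from $\cD$, and let $E_n(f)$ be the distance from $f$ to $\Sigma_n$ in $L_2(\Omega)$. The approximation class $\cA^\alpha$ is the quasi-Banach space defined by
$$\|f\|_{\cA^\alpha}:=\sup_{n\ge0}\,(n+1)^\alpha E_n(f)<\infty .$$
The unit ball of the variation space $\cV=\cV(\Omega)$ is the closed convex hull of $\pm\cD$ in $L_2(\Omega)$. On $B^d$, the weighted space $\cV_w$ of \cite{DNPS} is defined in the same way from the functions $\phi/w(\phi)$, where
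\begin{equation}\label{weight}
w(\phi_z):=(1-t)^{\frac12+\frac d4},\qquad -1\le t<1 .
\end{equation}
Both unit balls are compact in $L_2$, and $\cV(B^d)$ embeds in $\cV_w$.

Siegel and Xu \cite{SX} proved that $E_n(f)\le C\|f\|_{\cV}\,n^{-\alpha_d}$. They also showed that the entropy numbers of $U(\cV)$ are of order $n^{-\alpha_d}$ and that its Kolmogorov widths are of order $n^{-3/(2d)}$. The same bound for $E_n(f)$ on $\cV_w$ is the main result of \cite{DNPS}. Yang and Shi \cite{YS} have since shown that for stronger weights the optimal network exponent depends on the convex body, while for $\cV$ it is the same on all of them. Embeddings between Besov and variation spaces are studied in \cite{LW}, and inverse theorems under bounds on the coefficients in \cite{LMSX,LMX}.

\section{Approximation from bases and frames}\label{S:bases}

For $\kappa\ge1$, let $\cT_\kappa$ be the set of linear maps $T:L_2(\Omega)\to\ell_2$ such that
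\begin{equation}\label{frame}
\|f\|_{L_2(\Omega)}\le\|Tf\|_{\ell_2}\le\kappa\|f\|_{L_2(\Omega)},\qquad f\in L_2(\Omega).
\end{equation}
We call these maps \emph{transforms}. Up to a constant factor, they are the maps $f\mapsto(\langle f,\psi_i\rangle)_i$ with $(\psi_i)$ a frame. For $x\in\ell_2$, let $\sigma_n(x)$ be the $\ell_2$ norm of what remains after the $n$ entries of largest modulus are removed. We shall use the elementary inequalities
\begin{equation}\label{elem}
\begin{gathered}
\sigma_{n+m}(x+y)\le\sigma_n(x)+\sigma_m(y),\qquad
\sigma_n(x)\le n^{\frac12-\frac1p}\|x\|_{\ell_p}\quad(0<p<2),\\
\sum_i\min\{x_i^2,\tau^2\}\le n\tau^2+\sigma_n(x)^2 .
\end{gathered}
\end{equation}
If $T$ is onto, then it is the coefficient map of a Riesz basis, and the error of best $n$-term approximation of $f$ from this basis lies between $\sigma_n(Tf)/\kappa$ and $\sigma_n(Tf)$. Orthonormal bases have $\kappa=1$. Our main result is the following.

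\begin{theorem}\label{T:main}
Let $\alpha_d$ and $\beta_d$ be given by \eqref{alpha} and \eqref{beta}.

\noindent{\rm(i)} If $\Omega$ is a polytope, there is a transform $T$ with
$$\sigma_n(Tf)\le C\|f\|_{\cV}\,n^{-\alpha_d},\qquad n\ge1 .$$
{\rm(ii)} If $\Omega=B^d$, there is a transform $T$ with
$$\sigma_n(Tf)\le C\|f\|_{\cV_w}\,n^{-\beta_d},\qquad n\ge1,$$
where the right side is to be multiplied by $\log(n+1)$ if $d=10$.

\noindent{\rm(iii)} For every $\Omega$ and every $\kappa\ge1$,
$$\inf_{T\in\cT_\kappa}\ \sup_{f\in U(\cV)}\sigma_n(Tf)\ge c\,n^{-\alpha_d},\qquad n\ge1.$$
If $\Omega$ is a $C^\infty$ domain, the same holds with $\beta_d$ in place of $\alpha_d$.
\end{theorem}

\begin{remark}\rm
The transform in (iii) may depend on $n$. With this freedom, the bounds in (i) and (ii) are attained by Riesz bases with a fixed $\kappa$. Indeed, choose a finite dimensional space $X$ that approximates the unit ball in question to accuracy $\e$. Keep $T$ on $X$, and replace it on $X^\perp$ by an isometry onto $(TX)^\perp$. The new map is onto, belongs to $\cT_\kappa$, and differs from $T$ by at most $(\kappa+1)\e$ on that unit ball.
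\end{remark}

\begin{remark}\rm
For a redundant frame, (iii) concerns coefficients that depend linearly on $f$. Sparse expansions found by a nonlinear procedure do exist. One can extend $f\in\cV(\Omega)$ to a cube, apply (i) there, and restrict the expansion in the dual frame to $\Omega$.
\end{remark}

Lower bounds valid for all orthonormal bases go back to Kashin \cite{K} and Donoho \cite{Do1}. They come from hypercubes inside the model class, and the first bound in (iii) is a variant of that argument. A hypercube also bounds the entropy numbers from below, so this method cannot give more than $n^{-\alpha_d}$. We know of no earlier lower bound for $U(\cV)$ that is valid for all bases and exceeds the entropy rate.

\section{Approximation on polytopes}\label{S:poly}

For a bounded integrable function $h$ on $\R$, $\lambda\ge1$ and $z=(\xi,t)$, we call
$$h_{\lambda,z}(x):=\lambda^{1/2}h(\lambda(\xi\cdot x-t))$$
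a \emph{plate}. Let $g\in L_2(\R^d)$ have compact support. The Fourier transform of $t\mapsto\langle g,h_{\lambda,z}\rangle$ is $\lambda^{-1/2}\hat g(s\xi)\hat h(-s/\lambda)$. Plancherel's theorem and polar coordinates therefore give
\begin{equation}\label{planch}
\lambda^d\int_{S^{d-1}\times\R}|\langle g,h_{\lambda,z}\rangle|^2\,dz
=\frac1\pi\int_{\R^d}|\hat g(\omega)|^2\,\frac{|\hat h(|\omega|/\lambda)|^2}{(|\omega|/\lambda)^{d-1}}\,d\omega .
\end{equation}

\subsection{A local ridgelet frame}

We need a version of the ridgelet frames and coefficient estimates of Cand\`es \cite{C1,C2}, and we include the short proofs. Fix an integer $N\ge d+2$ and $h^0\in C_c^\infty(-1,1)$ with nonzero integral. For every $j\ge1$ let $h^j$ be the derivative of $h^0$ of order $N+2$. For $g$ supported in $Q$ put
$$G_jg(z):=\langle g,h^j_{2^j,z}\rangle,\qquad j\ge0 .$$
These functions vanish outside $Z_0:=S^{d-1}\times[-\sqrt d-1,\sqrt d+1]$. For each level $j$, partition $Z_0$ into cells $I$ that are uniformly bi-Lipschitz images of cubes of side $\e2^{-j}$. This can be done by projecting grids on the faces of $Q$ onto the sphere and taking products with intervals. Let $(T_0g)_{j,I}$ be the mean value of $G_jg$ on $I$.

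\begin{lemma}\label{L:frame}
If $\e$ is small enough, then $\|T_0g\|_{\ell_2}\approx\|g\|_{L_2}$ for $g\in L_2(Q)$.
\end{lemma}
\begin{Proof}
We first check that $\sum_j2^{jd}\|G_jg\|^2_{L_2}\approx\|g\|_{L_2}^2$. The term $j=0$ is at most $C\|g\|_{L_1}^2$. For $j\ge1$ the multipliers in \eqref{planch} have a bounded sum, because $|\hat h^j(s)|^2|s|^{1-d}\le C\min\{|s|,1/|s|\}$. For the lower bound, choose $s_0>0$ such that $\hat h^0$ has no zero in $[0,s_0]$. The term $j=0$ controls the frequencies $|\omega|\le s_0$. Every other frequency has $2^{-j}|\omega|\in[s_0/2,s_0]$ for some $j\ge1$.

The components of $2^{-j}\nabla G_jg$ have the same form as $G_jg$, with $h^j$ replaced by its derivative and $g$ by $-g$ or $y_kg$. So they satisfy the same upper bound. By Poincar\'e's inequality, replacing each $G_jg$ by its cell means changes $(\sum_j2^{jd}\|G_jg\|_{L_2}^2)^{1/2}$ by at most $C\e\|g\|_{L_2}$. Since the cells have measure $\approx(\e2^{-j})^d$, the lemma follows.
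\end{Proof}

We fix such an $\e$. We also fix a smooth $\chi$, supported in the interior of $Q$, with $0\le\chi\le1$ and $\chi=1$ on $\frac12Q$. Let $\delta_z$ denote surface measure on $H_z$.

\begin{lemma}\label{L:decay}
Let $z_0=(\xi_0,t_0)$ with $t_0$ in a fixed bounded set. For $z\in Z_0$ put $\rho:=\min_\pm|z\pm z_0|$. Then
$$|G_j(\chi\phi_{z_0})(z)|\le C2^{-3j/2}(1+2^j\rho)^{-N},\qquad
|G_j(\chi\delta_{z_0})(z)|\le C2^{j/2}(1+2^j\rho)^{-N}.$$
\end{lemma}
\begin{Proof}
Since $\rho\le C$, we may assume $j\ge1$. Suppose that the slab $|\xi\cdot y-t|\le2^{-j}$ misses $Q\cap H_{z_0}$. Then the second quantity is zero. Also $\phi_{z_0}$ is affine on the part of $Q$ in the slab, and $N+2$ integrations by parts in the direction $\xi$ give the first bound.

Now suppose that the slab meets $Q\cap H_{z_0}$, and let $s$ be the length of the component of $\xi$ orthogonal to $\xi_0$. Then $\rho\le C(s+2^{-j})$. If $2^js>1$, integrate by parts $N$ times in the direction of that component. Both $\phi_{z_0}$ and $\delta_{z_0}$ are constant in this direction, so the derivatives fall on $\chi$ and we gain $(2^js)^{-N}$. Whether or not this step is taken, the second bound now follows by taking absolute values. For the first, integrate by parts twice more in the direction $\xi$. This gains $2^{-2j}$, since the second derivatives of a smooth cutoff times $\phi_{z_0}$ are measures of bounded mass.
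\end{Proof}

For $a,b\ge1$, let $J(a,b)$ be the set of indices $(j,I)$ such that $2^j\le ab$ and $I$ contains a point $(\xi,t)$ with $|\xi\cdot e_1|\le b2^{-j}$. These sets increase with $b$ and exhaust all indices. Level $j$ contributes at most $Cb2^{j(d-1)}$ indices, so
\begin{equation}\label{countJ}
\#J(a,b)\le Ca^{d-1}b^d .
\end{equation}
Only the case $a=1$ of the next lemma is needed for polytopes.

\begin{lemma}\label{L:local}
Let $a,C_0\ge1$ and $u(y)=p(\xi_0\cdot y-t_0)$, where $|\xi_0|=1$, $|t_0|\le C_0$ and $|\xi_0\cdot e_1|\le C_0/a$. Assume either that $a=1$ and $p(s)=s_+$, or that $p$ is supported in $[-C_0/a,C_0/a]$ and $p''$ is a measure of mass at most $C_0$. Then, with $C$ independent of $a$ and $b\ge1$,
$$\|T_0(\chi u)\|_{\ell_1}\le Ca^{-3/2},\qquad \|T_0(\chi u)\|_{\ell_1(J(a,b)^c)}\le C(ab)^{-3/2}.$$
\end{lemma}
\begin{Proof}
The sum of $\sup_I(1+2^j\rho)^{-N}$ over the cells of level $j$ is bounded. Over the cells on which $2^j\rho\ge b/2$, it is at most $Cb^{-2}$. Under the second assumption $\|p\|_{L_1}\le Ca^{-2}$ and
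$$u=\int\phi_{(\xi_0,t_0+s)}\,p''(ds)=\int\delta_{(\xi_0,t_0+s)}\,p(s)\,ds .$$
So under either assumption, Lemma \ref{L:decay} bounds the $\ell_1$ norm of level $j$ by $Cm_j$, where $m_j:=\min\{2^{-3j/2},2^{j/2}a^{-2}\}$. We have $\sum_jm_j\le Ca^{-3/2}$, which is the first claim.

The levels with $2^j>ab/(2C_0)$ contribute at most $C(ab)^{-3/2}$. At any other level, a cell outside $J(a,b)$ has $|\xi\cdot e_1|>b2^{-j}\ge2|\xi_0\cdot e_1|$ at all of its points, and hence $2^j\rho\ge b/2$. These cells contribute at most $Cb^{-2}\sum_jm_j$.
\end{Proof}

\subsection{The proof of Theorem \ref{T:main}(i)}\label{SS:poly}

A \emph{box} is a set $R=x_R+A_RQ$ with $A_R$ invertible, and its middle half is $x_R+\frac12A_RQ$. We define
$$\chi_R(x):=\chi(A_R^{-1}(x-x_R)),\qquad T_Rf:=|\det A_R|^{1/2}\,T_0\big(\chi(\cdot)f(x_R+A_R\,\cdot)\big).$$
By Lemma \ref{L:frame}, $\|T_Rf\|_{\ell_2}\approx\|\chi_Rf\|_{L_2}$ uniformly in $R$.

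A polytope $\Omega$ contains a family of boxes with bounded overlap, whose middle halves cover almost all of $\Omega$, and for which
\begin{equation}\label{summable}
\sum_R|R|^s<\infty\quad\text{for every } s>0.
\end{equation}
For $[0,1]$ take the intervals $[x/2,3x/2]$ with $x=\frac12(\frac35)^k$, $k\ge0$, and their reflections about $\frac12$. Products and affine maps then handle parallelepipeds. Each point of a simplex has a relative neighborhood which is a parallelepiped, as one sees by omitting a barycentric coordinate that is positive at the point. By compactness, every polytope is a finite union of parallelepipeds, and this gives the family.

Let $Tf:=(T_Rf)_R$. A constant multiple of $T$ is a transform. If $\phi\in\cD$, then on $Q$ the function $\phi(x_R+A_R\,\cdot)$ is a bounded multiple of an element of $\cD(Q)$, or else a bounded affine function. So Lemma \ref{L:local} applies with $a=1$.

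Put $b_R:=n^{1/d}|R|^{1/6}$. Let $\Lambda$ contain the indices $J(1,b_R)$ from each box with $b_R\ge1$, and none from the other boxes. By \eqref{countJ} and \eqref{summable}, $\#\Lambda\le Cn$ and
$$\|T\phi\|_{\ell_1(\Lambda^c)}\le C\sum_R|R|^{1/2}b_R^{-3/2}=Cn^{-\frac3{2d}}\sum_R|R|^{1/4}\le Cn^{-\frac3{2d}} .$$
The set $\Lambda$ does not depend on $\phi$, so this bound extends to $U(\cV)$ by convexity and Fatou's lemma. Now \eqref{elem} with $p=1$ gives $\sigma_{\#\Lambda+n}(Tf)\le Cn^{-\alpha_d}$ for $f\in U(\cV)$, and (i) follows. \hfill$\Box$

\section{Lower bounds and boundary curvature}\label{S:lower}

The lower bounds need only one curved piece of the boundary.

\begin{theorem}\label{T:lower}
Let $1\le r\le d-2$. Suppose that, near one of its boundary points, $\Omega$ is the region on one side of a $C^\infty$ hypersurface with at least $r$ nonzero principal curvatures at that point. For each $\kappa\ge1$ there is $c>0$ such that, for all $T\in\cT_\kappa$ and $n\ge1$,
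\begin{align}
\sup_{\phi\in\cD}\sigma_n(T\phi)&\ge c\,n^{-4/r},\label{low1}\\
\sup_{f\in U(\cV)}\sigma_n(Tf)&\ge c\,n^{-\frac12-\frac{8-r}{4(d-1)}},\label{low2}\\
\sup\{\sigma_n(Tf):\ f\in\Sigma_{2d+6},\ \|f\|_{L_2(\Omega)}\le1\}&\ge c\,n^{-1/r}.\label{low3}
\end{align}
\end{theorem}

We prove this by testing the frame against a function $q$ that oscillates across a thin layer around $\partial\Omega$. The frame fills the inner side of the layer and vanishes on the outer side, so its total energy correlates with $q$. Because of the curvature, the energy of a short sum of plates does not. Hence many frame elements must interact with many plates.

The idea of computing a trace in two ways is familiar from Landau's density theorems \cite{L}. Curvature is also the obstruction in the ball multiplier theorem \cite{F} and in the nonexistence of orthogonal bases of exponentials \cite{IKT}. The curved rim of a neuron was used in \cite{EW} to show that its harmonic extension into the ball is not in $\cV$. Here no structure is assumed of the frame.

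\subsection{Random sums of plates}

In this subsection $\Omega$ is arbitrary. Let
$$h(s):=\sum_{k=0}^{d+2}(-1)^k\binom{d+2}{k}(s-k)_+,\qquad\text{so that}\qquad \hat h(s)=-\frac{(1-e^{-is})^{d+2}}{s^2}.$$
This function is bounded, compactly supported, and satisfies $|\hat h(s)|^2\le C|s|^{d-1}$. Choose $Z=S^{d-1}\times[-t_*,t_*]$ so that $h_{\lambda,z}$ vanishes on $\Omega$ whenever $z\notin Z$ and $\lambda\ge1$. We give $Z$ the measure $d\mu:=\lambda^d\,dz$. Each of the $d+3$ terms of a plate is either a multiple of an element of $\cD$ or affine on $\Omega$. Thus, for $z\in Z$,
\begin{equation}\label{plate}
h_{\lambda,z}=\sum_{k=1}^{2d+6}a_k\phi_k\ \text{ on }\Omega,\qquad \phi_k\in\cD,\quad |a_k|\le C\lambda^{3/2},\qquad \|h_{\lambda,z}\|_{L_2(\Omega)}\le C .
\end{equation}

Let $T\in\cT_\kappa$ and write $(Tf)_i=\langle f,\psi_i\rangle$. We extend $\psi_i$ by zero outside $\Omega$ and note that $\|\psi_i\|_{L_2}\le\kappa$. All constants in this section depend on $T$ only through $\kappa$. Put
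$$c_i(z):=\langle\psi_i,h_{\lambda,z}\rangle,\qquad \Gamma_i(\tau):=\int_Z\min\{c_i^2,\tau^2\}\,d\mu .$$
By \eqref{planch},
\begin{equation}\label{bessel}
\|c_i\|_{L_2(\mu)}\le C .
\end{equation}

\begin{lemma}\label{L:random}
Let $\tau>0$ and let $m\le\lambda^d\tau^2$ be an odd positive integer. There is a sum $g=\sum_{j=1}^m\pm h_{\lambda,z_j}$, with $z_j\in Z$, such that for all $n$
\begin{equation}\label{random}
n\tau^2+\sigma_n(Tg)^2\ge c\,m\lambda^{-d}\sum_i\min\{1,\Gamma_i(\tau)\}.
\end{equation}
\end{lemma}
\begin{Proof}
Let $X_1,\dots,X_m$ be independent copies of a symmetric random variable $X$, and let $p:=\E\min\{X^2,1\}$. We claim that
\begin{equation}\label{sum}
\E\min\Big\{\Big(\sum_jX_j\Big)^2,1\Big\}\ge c\min\{1,mp\}.
\end{equation}
For $0\le s\le1$ we have $1-\cos sx\le2\min\{x^2,1\}$, while $\int_0^1(1-\cos sx)\,ds\ge c\min\{x^2,1\}$. Let $\Phi(s):=\E\cos sX$. Since $m$ is odd and $1-\Phi\le2p$ on $[0,1]$, we have there
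$$1-\Phi^m\ge\tfrac12\min\{1,m(1-\Phi)\}\ge\frac{m(1-\Phi)}{2\max\{1,2mp\}}.$$
Integration over $[0,1]$ gives \eqref{sum}.

Now choose the signs and the points $z_j\in Z$ independently and uniformly. Apply \eqref{sum} with $X_j=\pm c_i(z_j)/\tau$. Since $\mu(Z)\approx\lambda^d$,
$$\E\min\{(Tg)_i^2,\tau^2\}\ge c\min\{\tau^2,m\lambda^{-d}\Gamma_i(\tau)\}\ge c\,m\lambda^{-d}\min\{1,\Gamma_i(\tau)\}.$$
Sum over $i$, choose a realization that reaches the mean, and use \eqref{elem}.
\end{Proof}

This already gives the first bound in Theorem \ref{T:main}(iii). Take $\tau=1$. Since $|c_i|\le C$, \eqref{bessel} and \eqref{frame} show that
$$\sum_i\min\{1,\Gamma_i(1)\}\ge c\sum_i\int_Zc_i^2\,d\mu\ge c\int_Z\|h_{\lambda,z}\|_{L_2(\Omega)}^2\,d\mu\ge c\lambda^d .$$
Let $m=\lambda^d\approx n$ be an odd integer exceeding a sufficiently large multiple of $n$. Then $\sigma_n(Tg)\ge c\sqrt m$, while $\|g\|_{\cV}\le Cm\lambda^{3/2}$. The ratio is at least $cn^{-\alpha_d}$.

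\subsection{The boundary layer}

We now assume the hypothesis of Theorem \ref{T:lower}. After a rigid motion, $\Omega$ is given near the origin by $F\le0$, where
$$F(x):=x_1-\varphi(x'),\qquad x'=(x_2,\dots,x_d).$$
Here $\varphi(0)=0$, $\nabla\varphi(0)=0$, and the Hessian of $\varphi$ at $0$ is diagonal with nonzero entries for the variables $x_2,\dots,x_{r+1}$. Note that $x_d$ is not one of these variables. The following lemma is the only place where curvature is used. It is proved in the Appendix.

\begin{lemma}\label{L:osc}
There are a neighborhood $O$ of $e_d$ in $S^{d-1}$ and a nonnegative $\chi_0\in C_c^\infty(\R^d)$, supported in the above coordinate patch and with $\chi_0(0)>0$, such that the following holds. If $\hat q_0\in C_c^\infty(\R\setminus\{0\})$ and $q(x):=\chi_0(x)q_0(\lambda F(x))$, then
$$\Big|\int_{H_z}q(x)e^{i\omega\cdot x}\,d\delta_z(x)\Big|\le C\lambda^{-1-r/2},\qquad z\in O\times\R,\quad\omega\in\R^d,\quad\lambda\ge1,$$
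where $C$ depends on $q_0$.
\end{lemma}

\begin{lemma}\label{L:key}
Let $\tau^2:=\lambda^{-1-r/2}$. There are $\lambda_0$ and $c>0$, depending only on $\Omega$ and $\kappa$, such that
$$\sum_i\min\{1,\Gamma_i(\tau)\}\ge c\lambda^{d-1},\qquad\lambda\ge\lambda_0 .$$
\end{lemma}
\begin{Proof}
\emph{Step 1: a reproducing formula.} Fix a real $k\ne0$ with $\hat k\in C_c^\infty(\R\setminus\{0\})$. Fix a real $\vartheta\ne0$ in $C_c^\infty(O)$ whose support contains no pair of antipodal points. For $\gamma\in L_2(\mu)$ define
$$S\gamma(x):=\int_Z\gamma(z)\,\vartheta(\xi)\,k_{\lambda,z}(x)\,d\mu(z).$$
By \eqref{planch} for $k$ and duality,
\begin{equation}\label{synth}
\|S\gamma\|_{L_2(\R^d)}\le C\|\gamma\|_{L_2(\mu)}.
\end{equation}
Let $u_i:=Sc_i$. Since $c_i$ vanishes outside $Z$, we may integrate over all $t\in\R$, and we find
$$u_i(x)=\int_\Omega\lambda^d\eta(\lambda(x-y))\psi_i(y)\,dy,\qquad
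\eta(x):=\int_{S^{d-1}}\vartheta(\xi)\int_\R k(\xi\cdot x+s)h(s)\,ds\,d\xi .$$
In polar coordinates, $\hat\eta(s\xi)$ for $s>0$ is a constant multiple of
$$s^{1-d}\big[\vartheta(\xi)\hat k(s)\hat h(-s)+\vartheta(-\xi)\hat k(-s)\hat h(s)\big].$$
So $\eta$ is a nonzero Schwartz function. Applying \eqref{frame} to the function $y\mapsto\lambda^d\eta(\lambda(x-y))$ gives
\begin{equation}\label{energy}
\lambda^dD_\lambda(x)\le\sum_iu_i(x)^2\le\kappa^2\lambda^dD_\lambda(x),\qquad
D_\lambda(x):=\int\eta(y)^2\,{\bf 1}_\Omega(x-y/\lambda)\,dy .
\end{equation}

\emph{Step 2: the choice of $q$.} Let $q$ be as in Lemma \ref{L:osc} with $q_0$ real, and let $q^\pm$ be its positive and negative parts. By \eqref{energy},
$$\sum_i\int\big(q-\tfrac12|q|\big)u_i^2\ge\lambda^d\int\big(\tfrac12q^+-\tfrac32\kappa^2q^-\big)D_\lambda .$$
Substitute $x_1=\varphi(x')+s/\lambda$. As $\lambda\to\infty$, $D_\lambda(x)$ converges boundedly to
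$$D(s,x'):=\int_{\{y_1-\nabla\varphi(x')\cdot y'>s\}}\eta(y)^2\,dy .$$
So the right side above equals $\lambda^{d-1}(\Psi(q_0)+o(1))$, where
$$\Psi(q_0):=\iint\chi_0(\varphi(x'),x')\big(\tfrac12q_0^+(s)-\tfrac32\kappa^2q_0^-(s)\big)D(s,x')\,ds\,dx' .$$
The function $D$ tends to $\|\eta\|_{L_2}^2$ as $s\to-\infty$ and to $0$ as $s\to+\infty$, uniformly for the $x'$ that occur. Hence $\Psi$ is positive at ${\bf 1}_{[-L-1,-L]}-{\bf 1}_{[L,L+1]}$ when $L$ is large. Now $\Psi$ is continuous on $L_1(\R)$, and the real functions with Fourier transform in $C_c^\infty(\R\setminus\{0\})$ are dense among the real $L_1$ functions of mean zero. We can therefore fix such a $q_0$ with $\Psi(q_0)>0$. This choice does not depend on $T$, and for $\lambda\ge\lambda_0$ it gives
\begin{equation}\label{trace}
\sum_i\int\big(q-\tfrac12|q|\big)u_i^2\ge c\lambda^{d-1}.
\end{equation}

\emph{Step 3: each term is small unless $\Gamma_i$ is large.} Let $z=(\xi,t)$ with $\xi\in O$, and let $z'$ be arbitrary. Write $k_{\lambda,z'}$ as an integral of exponentials, and integrate first over the hyperplanes orthogonal to $\xi$, on which $k_{\lambda,z}$ is constant. Lemma \ref{L:osc} gives
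$$\Big|\int q\,k_{\lambda,z}k_{\lambda,z'}\Big|\le C\|k\|_{L_1}\|\hat k\|_{L_1}\lambda^{-1-r/2}\le C\tau^2 .$$
Consequently
\begin{equation}\label{sparse}
\Big|\int q\,(S\gamma)^2\Big|\le C\tau^2\|\gamma\|_{L_1(\mu)}^2 .
\end{equation}
Fix $i$ and split $c_i=c'+c''$, where $c':=c_i{\bf 1}_{\{|c_i|>\tau\}}$. Then $\|c''\|_{L_2(\mu)}^2\le\Gamma_i(\tau)$. By the Cauchy--Schwarz inequality and \eqref{bessel},
$$\tau^2\|c'\|_{L_1(\mu)}^2\le C\tau^2\mu\{|c_i|>\tau\}\le C\Gamma_i(\tau).$$
With $u':=Sc'$ and $u'':=Sc''$ we have $u_i^2=(u')^2+2u_iu''-(u'')^2$ and $2|u_iu''|\le\frac12u_i^2+2(u'')^2$. So \eqref{sparse} and \eqref{synth} yield
$$\int\big(q-\tfrac12|q|\big)u_i^2\le\int q\,(u')^2+3\|q\|_{L_\infty}\|u''\|_{L_2}^2\le C\Gamma_i(\tau).$$
The left side is also at most $C$, by \eqref{bessel} and \eqref{synth}. It is therefore at most $C\min\{1,\Gamma_i(\tau)\}$, and the lemma follows from \eqref{trace}.
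\end{Proof}

\subsection{The proofs of Theorem \ref{T:lower} and Theorem \ref{T:main}(iii)}

Let $\lambda\ge\lambda_0$ and let $m\le\lambda^{d-1-r/2}$ be odd. Lemmas \ref{L:random} and \ref{L:key} give a signed sum $g$ of $m$ plates with $\sigma_n(Tg)^2\ge cm/\lambda-n\lambda^{-1-r/2}$. Hence there is $c_0>0$ such that
\begin{equation}\label{master}
\sigma_n(Tg)\ge c\,(m/\lambda)^{1/2}\qquad\text{whenever}\quad n\le c_0m\lambda^{r/2}.
\end{equation}

First take $m=1$ and $\lambda=C_1n^{2/r}$, with $C_1$ so large that \eqref{master} applies to $(2d+6)n$. Then $\sigma_{(2d+6)n}(Tg)\ge c\lambda^{-1/2}$, and \eqref{low3} follows from \eqref{plate}. By \eqref{plate} and \eqref{elem} we also have
$$c\lambda^{-1/2}\le C\lambda^{3/2}\sup_{\phi\in\cD}\sigma_n(T\phi),$$
which is \eqref{low1}.

Next take the largest admissible $m$, so that $m\approx\lambda^{d-1-r/2}$, and let $\lambda=C_1n^{1/(d-1)}$ with $C_1$ large. Since $\|g\|_{\cV}\le Cm\lambda^{3/2}$, we obtain
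$$\frac{\sigma_n(Tg)}{\|g\|_{\cV}}\ge c\,m^{-1/2}\lambda^{-2}\ge c\,\lambda^{-\frac{d-1}2-\frac{8-r}4}.$$
This is \eqref{low2}, and Theorem \ref{T:lower} is proved.

In a $C^\infty$ domain, all principal curvatures are nonzero at a point farthest from the origin. So for $d\ge3$ we may take $r=d-2$. Then \eqref{low2} and \eqref{low1} give the second and third exponents in \eqref{beta}. The first exponent was obtained after Lemma \ref{L:random}. \hfill$\Box$

\begin{remark}\rm
The curse of dimensionality also occurs for Barron's classes $\mathcal B^s(\Omega)$, which consist of the restrictions of functions with $\int(1+|\omega|)^s|\hat f|<\infty$. The proof of \eqref{master} applies to any nonzero $h\in C_c^\infty(\R)$ with $|\hat h(y)|^2\le C|y|^{d-1}$. The plates then have $\mathcal B^s(\Omega)$ norm $O(\lambda^{s+1/2})$. Hence $\sup\sigma_n(Tf)\ge cn^{-(2s+2)/r}$ over $f\in U(\mathcal B^s(\Omega))$.
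\end{remark}

\section{Approximation in $L_2(B^d)$}\label{S:ball}

We turn to Theorem \ref{T:main}(ii). The boxes of \S\ref{SS:poly} are replaced by boxes with the proportions of spherical caps, as in the cap coverings of \cite{BL}. There are now too many boxes for \eqref{summable} to hold. We compensate by subtracting from $f$ a prediction made from points deeper in the ball. An atom is predicted exactly, except in a thin slab around its hyperplane.

\subsection{The transform}

The \emph{depth} of $x\in B^d$ is $1-|x|$. The construction has two parameters. The first, $M\ge1$, is fixed in the next lemma, and $\delta_0>0$ is then taken sufficiently small in terms of $M$ and $d$.

Let $\e_0:=1/(4\sqrt d)$. For each $\delta=\delta_0(4/5)^k$, $k\ge0$, choose a maximal $\frac12\e_0\sqrt\delta$-separated set of points $\nu\in S^{d-1}$. To each of them we attach a \emph{boundary box} $R$ of scale $\delta$, given by
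$$x_R:=(1-\delta)\nu,\qquad A_R:=O_R\,{\rm diag}\big(\delta/2,\ \e_0\sqrt\delta,\dots,\e_0\sqrt\delta\big),$$
where $O_R$ is orthogonal and $O_Re_1=\nu$. The points of $R$ have depth in $[\delta/4,3\delta/2]$. Its middle half contains every $x$ of depth in $[7\delta/8,9\delta/8]$ with $|x/|x|-\nu|\le\frac12\e_0\sqrt\delta$. So the middle halves cover all points of depth in $(0,\delta_0]$. The overlap of the boxes is bounded in terms of $d$. There are $O(\delta^{-(d-1)/2})$ boxes of scale $\delta$, each of volume $\approx\delta^{(d+1)/2}$.

We cover the rest of the ball by the middle halves of finitely many cubes in its interior, and call these the \emph{core boxes}.

Fix a bounded function $\zeta$, supported in $\{|y+e_1|\le1/2\}$, with $\int\zeta=1$ and $\int y\,\zeta(y)\,dy=0$. For a boundary box put
$$P_Rf(x):=\int f(x+M\delta O_Ry)\,\zeta(y)\,dy,\qquad x\in R.$$
This operator reproduces affine functions. Since $x\cdot O_Ry=y_1+O(\sqrt\delta)$ and $y_1\le-1/2$, the points at which $f$ is evaluated have depth in $[M\delta/4,3M\delta]$ when $\delta_0$ is small. For a core box put $P_R:=0$. We define
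$$Tf:=\big(T_R(f-P_Rf)\big)_R .$$

\begin{lemma}
If $M$ is large enough, a constant multiple of $T$ is a transform.
\end{lemma}
\begin{Proof}
Let $\Omega_\delta$ be the shell of depths $[M\delta/4,3M\delta]$. For $x$ in a boundary box $R$ of scale $\delta$,
$$|P_Rf(x)|^2\le C(M\delta)^{-d}\int_{\Omega_\delta\cap\{|y-x|\le2M\delta\}}f(y)^2\,dy .$$
For fixed $y$, the points $x$ of depth at most $3\delta/2$ with $|y-x|\le2M\delta$ form a set of measure at most $C\delta(M\delta)^{d-1}$. Both the boxes and the shells have bounded overlap. Therefore
$$\sum_R\|\chi_RP_Rf\|_{L_2}^2\le CM^{-1}\|f\|_{L_2}^2,$$
with $C$ independent of $M$ and $\delta_0$. Choose $M\ge4C$. Since $\sum_R\chi_R^2$ is bounded and is at least one in the open ball, we get $\sum_R\|\chi_R(f-P_Rf)\|_{L_2}^2\approx\|f\|_{L_2}^2$.
\end{Proof}

\subsection{The coefficients of an atom}

In what follows $a,b,v$ run through $\{1,2,4,\dots\}$.

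\begin{lemma}\label{L:blocks}
There are index sets $\Lambda_{a,b,v}$ with $\#\Lambda_{a,b,v}\le Ca^{2d-2}b^dv^{d-1}$ that have the following property. For every nonzero $\phi\in\cD$ we can write $T\phi/w(\phi)=\sum x_{a,b,v}$, where $x_{a,b,v}$ is supported in $\Lambda_{a,b,v}$ and
\begin{equation}\label{blocks}
\|x_{a,b,v}\|_{\ell_1}\le Ca^{\frac{d-10}2}(bv)^{-3/2},\qquad \|x_{a,b,v}\|_{\ell_2}\le Ca^{-4}(bv)^{-3/2}.
\end{equation}
\end{lemma}
\begin{Proof}
Let $\Lambda_{a,b,v}$ contain the indices $J(a,b)$ from every boundary box with $av\le2/\sqrt\delta<4av$. If $a=v=1$, it also contains the indices $J(1,b)$ from the core boxes. There are $O((av)^{d-1})$ boxes involved, so the cardinality bound follows from \eqref{countJ}.

Let $\phi=\phi_{(\xi,t)}$. It vanishes on the core boxes unless $w(\phi)\ge c$. So Lemma \ref{L:local} with $a=1$ decomposes the core coefficients as required, and it remains to treat the boundary boxes. For these, $\phi_{(\xi,t)}$ and $\phi_{(-\xi,-t)}$ have the same coefficients, because they differ by an affine function. The one with nonnegative offset has the smaller weight, and the coefficients vanish if $t=-1$. We may thus assume $0\le t<1$. Put $\theta:=\sqrt{1-t}$, so that $w(\phi)=\theta^{(d+2)/2}$.

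On a boundary box we have $\phi-P_R\phi=p_R(\xi\cdot x-t)$, where
$$p_R(s):=s_+-\int(s+M\delta\,\xi\cdot O_Ry)_+\,\zeta(y)\,dy .$$
This function is supported in $|s|\le2M\delta$, and $p_R''$ has mass at most $1+\|\zeta\|_{L_1}$. Call $R$ \emph{active} if $\phi-P_R\phi$ is not identically zero on $R$. Since $\phi$ vanishes at depths of at least $\theta^2$, an active box has $\sqrt\delta<2\theta$.

We next locate the active boxes. Let $\varrho:=\sqrt{1-\xi\cdot\nu}$ and $W:=|A_R^T\xi|$. The component of $\xi$ orthogonal to $\nu$ has length $\varrho\sqrt{2-\varrho^2}$, so
$$W\approx\delta+\sqrt\delta\,\varrho\sqrt{2-\varrho^2}.$$
If $R$ is active, then $|\xi\cdot x_R-t|\le\sqrt d\,W+2M\delta$, and hence
$$|\varrho^2-\theta^2|=|\xi\cdot\nu-t|\le C(\delta+\sqrt\delta\,\varrho).$$
Dividing by $\varrho+\theta$ gives $|\varrho-\theta|\le C\sqrt\delta$. In particular $\varrho\le5/4$ when $\delta_0$ is small. It follows that $W\approx\theta\sqrt\delta$. It also follows that $\nu$ lies in a spherical annulus about $\xi$ of radius $O(\theta)$ and width $O(\sqrt\delta)$. So there are at most $C(\theta/\sqrt\delta)^{d-2}$ active boxes of scale $\delta$.

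Define $v$ by $v\le1/\theta<2v$. For an active box, define $a$ by $a\le2\theta/\sqrt\delta<2a$. Then $av\le2/\sqrt\delta<4av$ and $W\approx a\delta$. Each value of $a$ occurs for at most $Ca^{d-2}$ active boxes. In the variable $y=A_R^{-1}(x-x_R)$,
$$\phi-P_R\phi=W\,p(\xi_0\cdot y-t_0),\qquad p(s):=\frac{p_R(Ws)}W,\quad \xi_0:=\frac{A_R^T\xi}W,\quad t_0:=\frac{t-\xi\cdot x_R}W .$$
Here $|t_0|\le C$ and $|\xi_0\cdot e_1|\le\delta/W\le C/a$. Moreover $p$ is supported in $|s|\le C/a$ and $p''$ has bounded mass. So Lemma \ref{L:local} applies.

Assign to $x_{a,b,v}$ the entries of $T\phi/w(\phi)$ from this box with indices in $J(a,b)\setminus J(a,b/2)$, where $J(a,1/2):=\emptyset$. Their $\ell_1$ norm is at most
$$C\,\theta^{-\frac{d+2}2}\,\delta^{\frac{d+1}4}\,W\,(ab)^{-3/2}\le C\,a^{-\frac{d+6}2}(bv)^{-3/2}.$$
Summing these bounds, or their squares, over $Ca^{d-2}$ boxes gives \eqref{blocks}.
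\end{Proof}

\subsection{The proof of Theorem \ref{T:main}(ii)}

Since $\sigma_n(Tf)$ is continuous in $f\in L_2$, we may assume that $f$ is a finite convex combination of functions $\pm\phi/w(\phi)$. Then $Tf$ also has a decomposition as in Lemma \ref{L:blocks}.

\medskip\noindent{\bf Case $d\ge10$:} Let $A:=n^{1/(d-2)}$. The terms with $a>A$ have total $\ell_2$ norm at most $CA^{-4}$. If $d>10$, the other terms have total $\ell_1$ norm at most $CA^{(d-10)/2}$. By \eqref{elem},
$$\sigma_n(Tf)\le CA^{-4}+Cn^{-1/2}A^{\frac{d-10}2}\le Cn^{-\frac4{d-2}}.$$
If $d=10$, the $\ell_1$ norm is at most $C\log(n+1)$, which gives the stated bound.

\medskip\noindent{\bf Case $d\le9$:} Put $(p_1,p_2,p_3):=(2d-2,d,d-1)$ and $(q_1,q_2,q_3):=(\frac{10-d}2,\frac32,\frac32)$. Then
$$\gamma:=\min_i\frac{q_i}{p_i}=\beta_d-\frac12 .$$
The minimum is attained only at $i=2$ if $d\le5$, and only at $i=1$ if $6\le d\le9$. Let $s_i:=p_i$ for that index, and choose $p_i<s_i<q_i/\gamma$ for the other two. Let $\mathcal S$ be the set of triples with $a^{s_1}b^{s_2}v^{s_3}\le n$. Summing first in the variable at which the minimum is attained, we are left with convergent geometric series in the other two, and we obtain
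$$\sum_{\mathcal S}a^{p_1}b^{p_2}v^{p_3}\le Cn,\qquad \sum_{\mathcal S^c}a^{-q_1}b^{-q_2}v^{-q_3}\le Cn^{-\gamma}.$$
Thus $Tf$ is the sum of a sequence with at most $Cn$ nonzero entries and a sequence of $\ell_1$ norm at most $Cn^{-\gamma}$. The bound follows from \eqref{elem}, and the proof of Theorem \ref{T:main} is complete. \hfill$\Box$

\section{Approximation classes and extension operators}\label{S:classes}

In this section $\Omega$ is a $C^\infty$ domain and $d\ge3$. We begin with the characterization problem. Recall that the networks that define $\cA^\alpha$ have unrestricted coefficients.

\begin{theorem}\label{T:class}
Let $\alpha,\beta>0$ and let $T$ be a transform. Each of the following assumptions implies $\beta\le1/(d-2)$.

\noindent{\rm(i)} Every $f\in\cA^\alpha$ satisfies $\sigma_n(Tf)=O(n^{-\beta})$.

\noindent{\rm(ii)} $T$ is the coefficient map of a Riesz basis, and $g\in\cA^\beta$ whenever there is an $f\in\cA^\alpha$ with $|(Tg)_i|\le|(Tf)_i|$ for all $i$.
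\end{theorem}

In particular, for $\alpha>1/(d-2)$, the class $\cA^\alpha$ is not described by any condition on Riesz basis coefficients that is preserved when their moduli do not increase. All weighted $\ell_p$, Besov and Lorentz conditions are of this kind.

\begin{Proof}
Under (i), the closed graph theorem gives $\sigma_n(Tf)\le Cn^{-\beta}\|f\|_{\cA^\alpha}$. The functions in \eqref{low3} are bounded in $\cA^\alpha$, so $\beta\le1/(d-2)$.

For (ii) we use the hypercube idea of \cite{Do1} and the pseudo-dimension method of \cite{MR}. Let $(f_i)$ be the basis, let $I$ be a set of $N$ indices, and put $g_s:=\sum_{i\in I}s_if_i$ for $s\in\{\pm1\}^I$. We claim that
\begin{equation}\label{cube}
\max_sE_n(g_s)\ge c\sqrt N\qquad\text{if}\quad N\ge Cn\log(n+1).
\end{equation}
Let $Y:=(\sum_{i\in I}f_i^2)^{1/2}$, so that $\|Y\|_{L_2}^2\approx N$, and let $P$ be the probability measure proportional to $Y^2dx$. Let $\pi$ denote truncation to $[-L,L]$. For random signs $\E(g_s/Y)^4\le3$ pointwise. So at least half of the sign vectors satisfy
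$$\|g_s/Y-\pi(g_s/Y)\|_{L_2(P)}\le3/L .$$
For large $N$ we can select $e^{cN}$ of these with mutual Hamming distances at least $N/4$. The corresponding functions $g_s/Y$ are $c_1$-separated in $L_2(P)$, with $c_1$ depending only on $\kappa$. Take $L=24/c_1$.

Suppose each $g_s$ were within $c_1\|Y\|_{L_2}/8$ of some $S_s\in\Sigma_n$. Then the functions $\pi(S_s/Y)$ would be $c_1/2$-separated in $L_2(P)$. They belong to a class whose pseudo-dimension is at most that of $\Sigma_n$, which is $O(n\log(n+1))$ by \cite{BHLM}. In a class of $[-L,L]$-valued functions of pseudo-dimension at most $m$, a $c_1/2$-separated set has at most $C^{m+1}$ elements \cite{H}. Hence $N\le Cn\log(n+1)$, and this proves \eqref{cube}.

Under (ii), the bilinear map $(y,f)\mapsto\sum_iy_i(Tf)_if_i$ from $\ell_\infty\times\cA^\alpha$ to $\cA^\beta$ is separately continuous by the closed graph theorem, and therefore bounded. Let $f\in U(\cA^\alpha)$, let $I$ index its $N$ largest coefficients, and let $x_N$ be the smallest of their moduli. Then $\|x_Ng_s\|_{\cA^\beta}\le C$ for all $s$. By \eqref{cube}, $x_N\le CN^{-1/2}(N/\log N)^{-\beta}$ for large $N$. So $\sigma_N(Tf)\le C(N/\log N)^{-\beta}$, and we conclude as in (i).
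\end{Proof}

Every atom has an obvious extension to a larger domain. The next theorem shows that a linear extension operator cannot come close to it.

\begin{theorem}\label{T:ext}
Let $\Omega'\supset\Omega$ be a cube. Let $\cE:L_2(\Omega)\to L_2(\Omega')$ be a bounded linear operator with $\cE f=f$ on $\Omega$. Suppose there are $A,\beta,C>0$ such that for every $\phi\in\cD(\Omega)$ and every $n\ge1$ there is $S=\sum_{j=1}^na_j\phi_j$, $\phi_j\in\cD(\Omega')$, with
$$\|\cE\phi-S\|_{L_2(\Omega')}\le Cn^{-\beta},\qquad\sum_j|a_j|\le Cn^A .$$
Then $\beta\le4/(d-2)$.
\end{theorem}
\begin{Proof}
Let $0<p<1$, and let $T'$ be the transform of \S\ref{SS:poly} on $\Omega'$, constructed with $N>d/p$. By Lemma \ref{L:decay} and \eqref{summable}, every $\phi'\in\cD(\Omega')$ satisfies
$$\|T'\phi'\|_{\ell_p}^p\le C\sum_R\sum_j\big(|R|^{1/2}2^{-3j/2}\big)^p\le C .$$
So \eqref{elem} gives $\sigma_{nm}(T'S)\le Cn^Am^{1/2-1/p}$. Given $\e>0$, take $m=\lceil n^\e\rceil$ and choose $p$ so small that this is $O(n^{-\beta})$. The composition $T'\cE$ is a transform on $\Omega$. By \eqref{low1},
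$$c\,(nm)^{-\frac4{d-2}}\le\sup_{\phi\in\cD(\Omega)}\sigma_{nm}(T'\cE\phi)\le Cn^{-\beta}.$$
Hence $\beta\le4(1+\e)/(d-2)$ for every $\e>0$.
\end{Proof}

\section{Concluding Remarks}

The entropy numbers, the Kolmogorov widths and the network approximation rate of $U(\cV)$ do not distinguish the ball from the cube. The best basis does. On the cube it is as good as a network on this class. On a ball of large dimension its exponent $4/(d-2)$ is only a constant factor better than the exponent $3/(2d)$ of linear methods.

There is a similar consequence for estimation. At noise level $\e$, the ideal risk of keeping or discarding each coefficient in an orthonormal basis is $\sum_i\min\{(Tf)_i^2,\e^2\}$, see \cite{DJ}. This is at least $\min\{n\e^2,\sigma_n(Tf)^2\}$ for every $n$. Take $\e^2=1/m$, which corresponds to $m$ samples. By \eqref{low1}, for every orthonormal basis on a smooth domain with $d\ge3$, some single neuron has ideal risk at least $cm^{-8/(d+6)}$. By comparison, networks attain the regression risk $m^{-(d+3)/(2d+3)}$ over all of $U(\cV(B^d))$, up to logarithms \cite{PN}.

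\subsection{Open Problems}
\begin{enumerate}
\item[(i)] We have not determined the correct power of the logarithm when $d=10$. We also do not know whether the upper bounds are attained by one orthonormal basis for all $n$.
\item[(ii)] Theorem \ref{T:class} leaves open polytopes, planar domains, and the range $\alpha\le1/(d-2)$. Is $\cA^\alpha$ described by a basis in any of these cases?
\item[(iii)] What is the best basis exponent of a general convex body? The proofs suggest that it is governed by the cap covering numbers of its hyperplane sections.
\end{enumerate}

\section{Appendix}

\begin{Proof}[Proof of Lemma \ref{L:osc}]
This is a standard stationary phase argument, as in \cite[Chapter VIII]{St}. We give it in order to make the uniformity clear.

When $O$ and the support of $\chi_0$ are small, only parameters $z$ near $(e_d,0)$ matter. For these, $x_1$ and $y:=(x_2,\dots,x_{d-1})$ are affine coordinates on $H_z$. So on $H_z$ we have $\omega\cdot x=\omega_*x_1+\omega'\cdot y+\text{const}$ for some $\omega_*\in\R$ and $\omega'\in\R^{d-2}$.

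By the implicit function theorem, the equation $F=s$ on $H_z$ is solved by a function $x_1=X(s,y;z)$ which is smooth in all variables, and $X(s,y;e_d,0)=s+\varphi(y,0)$. We shrink $O$ and the support of $\chi_0$ so that two conditions hold on a convex neighborhood of all relevant points. First, $|\partial_sX|\le2$. Second, the Hessian of $X$ in $\bar y:=(x_2,\dots,x_{r+1})$ is close to its value at the center, which is invertible. These choices do not involve $q_0$. The integral to be estimated has the same modulus as
$$\iint q_0(\lambda s)\,e^{i(\omega_*X+\omega'\cdot y)}A(s,y;z)\,ds\,dy,$$
where the amplitudes $A(\cdot,\cdot;z)$ form a bounded family in $C_c^\infty$. Let $\hat q_0$ be supported in $\{c_0\le|\varsigma|\le C_0\}$.

Suppose $|\omega_*|\le c_0\lambda/4$. Write $q_0(\lambda s)$ as an integral of the exponentials $e^{i\lambda\varsigma s}$. The phase $\lambda\varsigma s+\omega_*X$ has $s$-derivative of modulus at least $c_0\lambda/2$, and its higher derivatives are $O(\lambda)$. Repeated integration by parts in $s$ shows that the integral is $O(\lambda^{-L})$ for every $L$.

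Suppose $|\omega_*|>c_0\lambda/4$. Fix all variables except $\bar y$, and let $I$ be the integral of $e^{i(\omega_*X+\omega'\cdot y)}A$ with respect to $\bar y$. Then
$$|I|^2\le\int_{\R^r}\Big|\int_{\R^r}e^{i\omega_*(X(\bar y+u)-X(\bar y))}A(\bar y+u)A(\bar y)\,d\bar y\Big|\,du .$$
The gradient of $X(\bar y+u)-X(\bar y)$ in $\bar y$ has length at least $c|u|$, and all its derivatives are $O(|u|)$. Integration by parts bounds the inner integral by $C(1+|\omega_*||u|)^{-r-1}$. Hence $|I|\le C|\omega_*|^{-r/2}\le C\lambda^{-r/2}$. Since $\int|q_0(\lambda s)|\,ds=C/\lambda$, integration in the remaining variables completes the proof.
\end{Proof}

\begin{thebibliography}{99}\small
\bibitem{BL} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988).
\bibitem{B} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993).
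\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019).
\bibitem{C1} E. J. Cand\`es, Harmonic analysis of neural networks, \emph{Appl. Comput. Harmon. Anal.} 6 (1999).
\bibitem{C2} E. J. Cand\`es, Ridgelets and the representation of mutilated Sobolev functions, \emph{SIAM J. Math. Anal.} 33 (2001).
\bibitem{D} R. DeVore, Nonlinear approximation, \emph{Acta Numerica} 7 (1998).
\bibitem{DHP} R. DeVore, B. Hanin and G. Petrova, Neural network approximation, \emph{Acta Numerica} 30 (2021).
\bibitem{DNPS} R. DeVore, R. D. Nowak, R. Parhi and J. W. Siegel, Weighted variation spaces and approximation by shallow ReLU networks, \emph{Appl. Comput. Harmon. Anal.} 74 (2025); arXiv:2307.15772.
\bibitem{Do1} D. L. Donoho, Unconditional bases are optimal bases for data compression and for statistical estimation, \emph{Appl. Comput. Harmon. Anal.} 1 (1993).
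\bibitem{Do2} D. L. Donoho, Orthonormal ridgelets and linear singularities, \emph{SIAM J. Math. Anal.} 31 (2000).
\bibitem{DJ} D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, \emph{Biometrika} 81 (1994).
\bibitem{EW} W. E and S. Wojtowytsch, Some observations on high-dimensional partial differential equations with Barron data, arXiv:2012.01484.
\bibitem{F} C. Fefferman, The multiplier problem for the ball, \emph{Ann. of Math.} 94 (1971).
\bibitem{H} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69 (1995).
\bibitem{IKT} A. Iosevich, N. Katz and T. Tao, Convex bodies with a point of curvature do not have Fourier bases, \emph{Amer. J. Math.} 123 (2001).
\bibitem{K} B. S. Kashin, On approximation properties of complete orthonormal systems, \emph{Trudy Mat. Inst. Steklov.} 172 (1985).
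\bibitem{L} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967).
\bibitem{LW} Y. Li and Y. Wang, Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces, arXiv:2609.00680.
\bibitem{LMSX} Y. Liu, T. Mao, J. W. Siegel and J. Xu, Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere, arXiv:2611.00656.
\bibitem{LMX} Y. Liu, T. Mao and J. Xu, Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains, arXiv:2611.13952.
\bibitem{MR} V. Maiorov and J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, \emph{Constr. Approx.} 15 (1999).
\bibitem{PN} R. Parhi and R. D. Nowak, Near-minimax optimal estimation with shallow ReLU neural networks, \emph{IEEE Trans. Inform. Theory} 69 (2023).
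\bibitem{SX} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024).
\bibitem{St} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.
\bibitem{YS} J.-Q. Yang and L. Shi, Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints, arXiv:2610.36854.
\end{thebibliography}

\end{document}
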